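# Tight Space-Time Tradeoffs for Race-Free Processor-Oblivious Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cache-oblivious parallel matrix multiplication algorithms shorten their critical path by using extra space. We determine how much space is necessary for race-free fork-join programs whose control flow does not depend on the matrix entries.

Suppose that a program must run in space $S\ge c(n^2+p)$ on $p$ processors under every busy-leaves scheduler, where $c$ is a suitable constant. For semiring programs with optimal work and optimal serial cache complexity at all cache sizes, the shortest possible critical path, with forks not charged, has length
$$\Theta\big(\log n+n^3p^{1/2}S^{-3/2}\log(S/p)\big).$$
Thus the $O(\sqrt p\log n)$ bound that Tang obtained with $O(n^2)$ space is optimal in this class for $p\le n^{2-\epsilon}$. We prove the corresponding tight bound for work-efficient evaluations of Strassen's circuit, with recomputation allowed.

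We then consider arbitrary arithmetic programs over a field, in the same model. Work $n^{\omega+o(1)}$ and space $n^{2+o(1)}$ on $n^2$ processors force a critical path of length $n^{\omega-2-o(1)}$, and this is attained. Hence work, space and time can all be optimal up to $n^{o(1)}$ factors if and only if $\omega=2$. With forks charged, versions of these lower bounds hold with high probability for randomized work stealing itself.

## I. Introduction

A processor-oblivious (PO) algorithm describes its parallelism by forks and joins and leaves the assignment of processors to a scheduler. Suppose that it is race-free, has work $T_1$, and has depth $D$ counting forks and joins. Randomized work stealing (RWS) runs it on $p$ processors in expected time $O(T_1/p+D)$ [2], [3]. With private caches of size $M$ and line size $B$, the expected number of misses is at most $Q_1+O(pDM/B)$, where $Q_1$ is the serial cache complexity [4]. One therefore wants optimal work, optimal $Q_1$ and a short critical path, all in little space.

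The two classic recursive algorithms for matrix multiplication (MM) each miss one of these goals. CO2 runs its eight half-size products in two rounds. It needs $O(n^2)$ space, but its critical path has length $\Theta(n)$. CO3 runs all eight in parallel. It has a logarithmic critical path, but needs temporary matrices.

Tang [1] showed that the busy-leaves property of the scheduler limits the cost of these temporaries. With optimal work and cache bounds, his SAR algorithm takes $O(\log n)$ time and $O(p^{1/3}n^2)$ space, and his STAR algorithm takes $O(\sqrt p\log n)$ time and $O(n^2)$ space. Here and below, *time* means critical-path length. His $O(n^2)$-space version of Strassen's algorithm also takes $O(\sqrt p\log n)$ time, and performs a factor of about $p^{0.09}$ extra work. Each of these algorithms loses a power of $p$ somewhere. Is such a loss necessary?

The known lower bound, time $\ge$ work/space [5], does not settle this, because it concerns the space used with unboundedly many processors. A PO program uses only what its running tasks allocate. For example, $n^2$ independent inner products, each summed by a tree, take $O(\log n)$ time and $O(n^2+p\log n)$ space for every $p$. A lower bound must explain why efficient algorithms cannot behave like this one.

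| Class of race-free programs | Processors | Space | Least possible time |
|---|---|---|---|
| Semiring, optimal work and cache | $p\le n^{2-\epsilon}$ | $O(n^2)$ | $\Theta(\sqrt p\log n)$ |
| Semiring, optimal work and cache | $p=n^2$ | $O(n^2)$ | $\Theta(n)$ |
| Strassen's circuit, $O(n^{\log_27})$ work | $p\le n^{2-\epsilon}$ | $O(n^2)$ | $\Theta(p^{0.403\ldots}\log n)$ |
| Strassen's circuit, $O(n^{\log_27})$ work | $p=n^2$ | $O(n^2)$ | $\Theta(n^{0.807\ldots})$ |
| Any arithmetic program, $n^{\omega+o(1)}$ work | $p=n^2$ | $n^{2+o(1)}$ | $n^{\omega-2\pm o(1)}$ |

*Fig. 1. Main cases of our results. Space is the amount guaranteed under every busy-leaves scheduler, and $\omega$ is the exponent of MM.*

**Our Contributions (Fig. 1):**

- We determine the whole tradeoff, up to constant factors, for work- and cache-optimal semiring programs ($\alpha=3$) and for work-efficient evaluations of Strassen's circuit ($\alpha=\log_27$). With space $S\ge c(n^2+p)$, the least time is $\Theta(F_\alpha)$, where
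$$F_\alpha(n,p,S)=\log n+\frac{n^\alpha p^{\alpha/2-1}}{S^{\alpha/2}}\log\frac Sp \tag{1}$$
(Theorems 5 and 7).
- For the same programs, we show that every work-stealing execution with $N$ steals satisfies
$$\text{space}\times\text{running time}\times(N+1)^{2/\alpha}=\Omega(n^{\alpha+2})$$
(Theorem 6). The extra space is therefore used in ordinary executions, as well as in adversarial ones.
- We prove the exponent $\omega-2$ for all arithmetic programs with $n^{\omega+o(1)}$ work (Theorem 11). This needs no assumption of recursion, bilinearity or cache efficiency.

All lower bounds are for race-free programs with data-independent control. They do not cover programs that communicate through locks or atomic operations. SAR and STAR as written use such operations, but Theorem 7 attains their bounds without them.

**Organization:** Section II defines the models. Section III shows that values passed between pieces of a program must occupy space. Section IV derives the tradeoff on a semiring, and Section V extends it to Strassen's algorithm. Section VI treats arbitrary fast algorithms. Section VII concludes and discusses related works.

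## II. Cost Models and Programming Model

**Programming Model:** A program computes $C=XY$ for $n\times n$ matrices. It is a binary tree whose internal nodes are serial compositions ";" or parallel compositions "$\parallel$". Its leaves are *instructions*, each a copy or an arithmetic operation on at most two operands. The tree may depend on $n$ and $p$, but not on the entries.

The *serial order* lists the instructions from left to right. We write $u\prec v$ if $u$ is to the left of $v$ and their lowest common ancestor is a ";" node. An operand of $v$ is an input, a constant, or the result of an instruction $u\prec v$. This is the only consequence of race-freedom that we use. An instruction is *useful* if a path of data dependencies leads from it to an output.

**Parallel Performance Model:** The work $T_1$ is the number of instructions. For a set $Z$ of instructions, $\delta(Z)$ is the number of instructions in a longest $\prec$-chain in $Z$. As in [1], the time $T_\infty$ is $\delta$ of the whole program, so forks are free. The depth $D\ge T_\infty$ also charges each fork and join one unit.

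Since $D\ge\log_2T_1$, the analysis of RWS [2], [3] gives the following. If $p\le T_1/D$, then with probability at least $1-1/n$, the running time $T_p$ and the number of steals satisfy
$$T_p=O(T_1/p),\qquad \#\text{steals}=O(pD). \tag{2}$$

A *state* is a set $I$ of instructions closed under $\prec$-predecessors. A tree node is *active* if some but not all of its instructions lie in $I$. A *tip* is an active node without an active child. The busy-leaves property [2] gives each tip a processor, so it permits the states with at most $p$ tips. The space bound $S_p$ is the largest number of data cells in use in such a state.

The result of $u\in I$ is *live* if it is an output or is read by an instruction outside $I$. Let $L(I)$ count the live results. A cell holds one element, so $L(I)\le S_p$ whenever $I$ has at most $p$ tips.

**Memory Model:** We use the ideal cache model with a tall cache [6]. Let $Q(M)$ be the number of serial misses with cache size $M\ge3$ and unit lines. With line size $B$ we have $Q(M)\le B\,Q_1$.

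An *interval* is a set of instructions consecutive in the serial order. Its *imports* are the inputs and earlier results that it reads. An interval with $r$ misses has at most $M+r$ imports. End an interval as soon as it has incurred $M$ misses, following Hong and Kung [7]. This gives
$$\text{at most }Q(M)/M+1\text{ intervals, whose subintervals each have at most }3M\text{ imports.} \tag{3}$$

A set $Z$ has *footprint* at most $f$ if it lies in a union of intervals with at most $f$ imports in total. An instruction of $Z$ is an *export* if its result is an output or is read outside $Z$. We write $e(Z)$ for the number of exports.

**Classes of Programs:** A *semiring program* uses $\oplus,\otimes,0,1$ and copies, and is correct on every semiring. *Strassen programs* are defined in Section V. Fix a sufficiently large constant $\kappa$. We call a program *efficient with exponent $\alpha$* in two cases:

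- $\alpha=3$: it is a semiring program with $T_1\le\kappa n^3$ and $Q(M)\le\kappa n^3/\sqrt M$ for all $3\le M\le n^2$.
- $\alpha=\log_27$: it is a Strassen program with $T_1\le\kappa n^\alpha$.

Hidden constants may depend on $\kappa$.

## III. Exported Values Occupy Space

The lemmas in this section hold for every program. They cut it into pieces whose total number of exports is bounded in terms of space. Section III-A treats the worst busy-leaves schedule, and Section III-B treats any given schedule.

### A. Busy-leaves schedules

**Lemma 1.** *A state $I$ with $\ell$ tips has $L(I)\le(1+\ell/p)S_p$.*

*Proof.* We may assume $\ell>p$. Divide the tips into $\lceil\ell/p\rceil$ groups of size at most $p$. For a group $G$, obtain $I_G$ from $I$ by removing all instructions of every active node whose subtree has no tip in $G$.

Such a node is unfinished in $I$. A successor of one of its instructions, lying outside the node, succeeds the whole node and so is not in $I$. Thus $I_G$ is a state. Its active nodes are the members of $G$ and their ancestors, so $L(I_G)\le S_p$.

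Let $u$ be live in $I$. Choose a group $G$ with a tip in the subtree of the lowest active ancestor of $u$. Then $u\in I_G\subseteq I$, so $u$ is live in $I_G$. Summing over the groups proves the lemma. ∎

**Lemma 2.** *Suppose the serial order is cut into $K$ intervals. The instructions can be partitioned into $k<7K$ parts, each contained in the union of two of the intervals, such that for all positive integers $h$ and $p$,*
$$\sum_Z e(Z)\min\{h,\delta(Z)\}\le S_p\Big(2T_\infty+\frac{kh}{p}\Big). \tag{4}$$

*Proof.* **Partition:** Mark the first instruction of each interval. For a node $a$ containing a mark, let $\hat a$ be the lowest common ancestor of the marks in $a$. Divide the instructions of $a$ outside $\hat a$ into three parts:

- $\mathrm{Pre}(a)$ contains those that $\prec$-precede $\hat a$.
- $\mathrm{Post}(a)$ contains those that $\prec$-follow $\hat a$.
- $\mathrm{Par}(a)$ contains the rest.

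If $\hat a$ is an instruction, it forms one more part. We call $\hat a$ the *anchor* of these parts. If $\hat a$ is an internal node, both its children contain marks, and we repeat the construction on them.

Starting at the root, we visit $2K-1$ nodes and obtain at most $3(2K-1)+K<7K$ nonempty parts. The instructions of $a$ to the left of $\hat a$ are consecutive and unmarked, so they lie in one interval. The same holds on the right.

**Schedule:** To *run a part* $Z$, execute all of it instantly and then wait $h_Z=\min\{h,\delta(Z)\}$ time units. To *run* $a$:

1. Run $\mathrm{Pre}(a)$.
2. Run $\mathrm{Par}(a)$ and the anchor simultaneously, until both are done.
3. Run $\mathrm{Post}(a)$.

An anchor that is an instruction is run as a part. Otherwise its children are run in turn or simultaneously, according to its label.

By transitivity, no instruction of $\mathrm{Par}(a)$ precedes one of $\mathrm{Pre}(a)$, and no instruction of $\mathrm{Post}(a)$ precedes an instruction of $a$ outside $\mathrm{Post}(a)$. Hence, if $u\prec v$ lie in different parts, the part of $v$ starts only after the part of $u$ has finished waiting. So the set $I_t$ executed by time $t$ is a state, and all exports of the parts waiting at time $t$ are live in it.

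**Time bound:** We show by induction that running $a$ takes at most $2\delta(a)$ units. The anchor takes at most $2\delta(\hat a)$, so $a$ takes at most
$$\delta(\mathrm{Pre}(a))+\max\{\delta(\mathrm{Par}(a)),\,2\delta(\hat a)\}+\delta(\mathrm{Post}(a)).$$
This is at most $2\delta(a)$, because $\delta(\mathrm{Par}(a))\le\delta(a)$ and
$$\delta(\mathrm{Pre}(a))+\delta(\hat a)+\delta(\mathrm{Post}(a))\le\delta(a).$$
The whole schedule thus lasts at most $2T_\infty$ units.

**Space bound:** Let $\ell_t$ parts be waiting at time $t$. A subtree hanging off a path from $a$ to $\hat a$ lies in a single part, so its nodes are never active. Every active node therefore lies on such a path, for some $a$ whose run is in progress. Some part inside $a$ is then waiting, and its anchor lies in the subtree of the active node.

Distinct tips have disjoint subtrees, so $I_t$ has at most $\ell_t$ tips. By Lemma 1 and $\sum_t\ell_t\le kh$,
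$$\sum_Ze(Z)h_Z\le\sum_tL(I_t)\le S_p\sum_t(1+\ell_t/p)\le S_p(2T_\infty+kh/p).\qquad∎$$

### B. Arbitrary schedules

A *schedule* assigns each instruction a step in $\{1,\dots,T_p\}$, strictly increasing along $\prec$. Let $I_t$ be the state after step $t$, and put $\Lambda=\sum_tL(I_t)$. The average space of the execution is at least $\Lambda/T_p$.

A $\parallel$ node is *split* if some instruction of its right child runs no later than some instruction of its left child. Work stealing runs the left child first and steals the oldest waiting task of a victim. It therefore splits a node only when that node's right child is stolen.

**Lemma 3.** *Consider a schedule with $N$ split nodes, and an integer $w\ge1$. The serial order can be cut into at most $T_1/w+2$ intervals of length at most $w$ so that, apart from at most $2N+2$ exceptional intervals, they have at most $\Lambda/w$ exports in total.*

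*Proof.* For each split node, mark its first instruction and the first instruction of its right child. Call an interval of length $w$ *clean* if it has no mark. Let $J$ be clean, and let its last instruction $z$ run at step $t$.

Every other $u\in J$ runs before step $t$. Otherwise the lowest common ancestor of $u$ and $z$ is split, and its right child starts inside $J$. In particular, distinct clean intervals whose last instructions run at the same step are disjoint.

Suppose $v\notin J$ reads $u\in J$ and runs by step $t$. Then $v$ is to the right of $z$, and their lowest common ancestor is split. Since $u\prec v$, the instruction $u$ is not in the left child of that node. The node therefore starts after $u$ and no later than $z$, which puts a mark in $J$. This contradiction shows that all exports of $J$ are live in $I_t$.

It follows that $\sum_{J\text{ clean}}e(J)\le\Lambda$. Classify the intervals of length $w$ by their starting position modulo $w$. In some class the clean intervals have at most $\Lambda/w$ exports. This class tiles the serial order except for two end pieces, and at most $2N$ of its members are not clean. ∎

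## IV. The Tradeoff for General MM on a Semiring

We state the results of this section for both values of $\alpha$. Only the proof of Lemma 4 differs for Strassen programs, and that case is given in Section V.

### A. Efficient programs export many values

**Lemma 4.** *There is a constant $c_0>0$ such that the following holds for every efficient program and every $3\le M\le c_0n^2$. Let $Z_1,\dots,Z_k$ be disjoint sets of at most $2M^{\alpha/2}$ instructions each, which together contain all but at most $n^\alpha/8$ useful instructions. If $\alpha=3$, assume also that $k=O(n^3/M^{3/2})$ and that each set has footprint $O(M)$. Then*
$$\sum_ie(Z_i)=\Omega\big(n^\alpha/M^{\alpha/2-1}\big).$$

*Proof for $\alpha=3$.* The argument follows [8], [9]. Run the program over polynomials in the entries with nonnegative integer coefficients.

Trace the monomial $x_{il}y_{lj}$ backwards from the output $c_{ij}$, each time moving to an operand that supplies it. There is no cancellation, so every value on this path is a nonzero partial sum of $c_{ij}$. The path ends at a product $gg'$ where $g$ contains $x_{il}$ and $g'$ contains $y_{lj}$. Since $gg'$ is a partial sum of $c_{ij}$, we have $g=x_{il}$ and $g'=y_{lj}$. This assigns distinct useful multiplications to the $n^3$ triples $(i,l,j)$.

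Let $Z$ have footprint $f$ and contain $m(Z)$ of these multiplications. An instruction whose result is a single variable has that variable as an operand. So every entry of $X$ or $Y$ used by these multiplications is the value of an import of an enclosing interval. The triples therefore have at most $f$ distinct projections $(i,l)$ and at most $f$ distinct projections $(l,j)$.

Each of their paths to an output contains an export of $Z$. Paths to different outputs are disjoint, so there are at most $e(Z)$ projections $(i,j)$. The Loomis–Whitney inequality [10] bounds the squared size of a set of triples by the product of its three projection sizes. Thus $m(Z)^2\le f^2e(Z)$, and by Cauchy–Schwarz,
$$\sum_ie(Z_i)\ge\frac{(7n^3/8)^2}{k\cdot O(M^2)}=\Omega(n^3/\sqrt M).\qquad∎$$

### B. Lower bounds

**Theorem 5.** *For every efficient program, every $p$, and every $S\ge\max\{S_p,2p\}$, we have $T_\infty=\Omega(F_\alpha(n,p,S))$.*

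*Proof.* Each output depends on $2n$ inputs, so $T_\infty\ge\log_2n$.

Let $M=\lceil c_1S/p\rceil$, for a constant $c_1\ge2$ chosen below. If $M>c_0n^2$, the second term of (1) is $O(\log n)$ and we are done. Otherwise put
$$K_0=n^\alpha/M^{\alpha/2},\qquad h=\lceil\tfrac18\log_2M\rceil.$$
Cut the serial order after every $\lfloor M^{\alpha/2}\rfloor$ instructions. If $\alpha=3$, also make the cuts in (3). There are $O(K_0)$ intervals, and we apply Lemma 2 to them.

We claim that the left side of (4) is $\Omega(hK_0M)$. Call a part *shallow* if $\delta(Z)<h$. Each useful instruction of a part leads, by a data path within the part, to one of its exports. Instructions have at most two operands, so a shallow part has at most $2^he(Z)$ useful instructions.

If the shallow parts contain more than $n^\alpha/8$ useful instructions, they have at least $n^\alpha/(16M^{1/8})$ exports. This is $\Omega(hK_0M)$, because $\alpha/2-1>0.4$. Otherwise Lemma 4 applies to the remaining parts. They have $\Omega(K_0M)$ exports, each counted $h$ times in (4). This proves the claim.

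Hence there are constants $c_2,c_3>0$, independent of $c_1$, such that
$$c_2hK_0M\le2ST_\infty+c_3hK_0\frac Sp\le2ST_\infty+\frac{c_3}{c_1}hK_0M.$$
Choosing $c_1\ge2c_3/c_2$ gives $T_\infty=\Omega(hK_0M/S)$, which is the second term of (1). ∎

**Theorem 6.** *Every schedule of an efficient program with $N$ split nodes has*
$$\Lambda=\Omega\big(n^{\alpha+2}/(N+1)^{2/\alpha}\big).$$
*Under RWS with $p\le T_1/D$, with probability at least $1-1/n$, the space averaged over the execution is $\Omega(n^2p^{1-2/\alpha}/D^{2/\alpha})$.*

*Proof.* Let $M=\lfloor cn^2/(N+1)^{2/\alpha}\rfloor$ for a small constant $c\le c_0$. If $M<3$, we only need $\Lambda=\Omega(n^\alpha)$. This holds because there are at least $n^\alpha$ useful instructions, each live just after its own step.

Otherwise apply Lemma 3 with $w=\lfloor M^{\alpha/2}\rfloor$ and discard the exceptional intervals. They hold at most $2c^{\alpha/2}n^\alpha\le n^\alpha/16$ instructions. If $\alpha=3$, also discard the intervals that incur more than $16\kappa M$ serial misses with cache size $M$. They hold at most $wQ(M)/(16\kappa M)\le n^3/16$ instructions, and the others have footprint $O(M)$.

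Lemma 4 applies to the remaining intervals. It gives $\Lambda/w=\Omega(n^\alpha M^{1-\alpha/2})$, that is, $\Lambda=\Omega(n^\alpha M)$. The statement about RWS follows from (2). ∎

### C. A matching algorithm

A *scheme* multiplies $b\times b$ block matrices using $r>b^2$ products of linear combinations of blocks. Its exponent is $\alpha=\log_br$. The semiring scheme has $(b,r)=(2,8)$, and Strassen's has $(2,7)$.

Mixing serial and parallel recursion levels is a standard way to save space [1], [11], [12]. To match the logarithmic factor in (1) for every $p$, we interleave the two kinds of level at a fixed rate.

**Theorem 7.** *Fix a scheme with exponent $\alpha$. For every $p$ and every $S\ge\max\{n^2,2p\}$, there is a race-free program with $O(n^\alpha)$ work, $S_p=O(S)$, $T_\infty=O(F_\alpha(n,p,S))$, and*
$$Q_1=O\big(1+n^2/B+n^\alpha/(BM^{\alpha/2-1})\big)$$
*for all tall caches. In particular, one program, independent of $p$, has these work and cache bounds, $O(n^{\alpha-2})$ time, and $O(n^2)$ space on any number of processors.*

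*Proof.* Pad $n$ to a power of $b$. A call of dimension $v$ allocates $O(v^2)$ cells on the stack. It forms all entries of its $2r$ operand matrices in parallel, makes $r$ recursive calls, and forms all entries of its result in parallel. At a *serial* depth the recursive calls run in turn, and at a *parallel* depth they run in parallel. The work is $O(n^\alpha)$.

Let $\ell\ge0$ be the least depth with $(n/b^\ell)^2\le S/p$. All depths from $\ell$ on are parallel. Among the first $\ell$ depths, we make $g=\min\{\ell,\lfloor\log_rp\rfloor\}$ parallel and $k=\ell-g$ serial.

To place them, fix an integer $\rho$ with $r^{\rho-1}>b^{2\rho}$. Scan the depths $\ell-1,\ell-2,\dots,0$, making every $\rho$-th one serial and the others parallel. When one quota is used up, give all remaining depths the other kind. Let $\sigma(d)$ count the serial depths less than $d$.

**Time bound:** If $k=0$, the time is $O(\log n)$. Otherwise it is
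$$O\Big(\sum_{d<\ell}r^{\sigma(d)}+r^k\log(S/p)\Big)=O\big(\log n+r^k\log(S/p)\big),$$
because each positive value of $\sigma$ occurs at most $\rho$ times in the sum. By the minimality of $\ell$,
$$r^k\le r^{\ell+1}/p=O\big(n^\alpha p^{\alpha/2-1}/S^{\alpha/2}\big).$$

**Space bound:** At depth $d\le\ell$, at most $r^{d-\sigma(d)}$ calls are in progress. They use $O(s_d)$ cells, where $s_d=r^{d-\sigma(d)}n^2/b^{2d}$.

Along an initial run of serial depths, $s_d$ decreases geometrically from $n^2$. After that run, any $\rho$ consecutive depths include at most one serial depth, so $s_{d+\rho}\ge(r^{\rho-1}/b^{2\rho})s_d$. Hence $\sum_{d\le\ell}s_d=O(n^2+s_\ell)=O(S)$.

At each greater depth at most $p$ calls are in progress, since each contains a tip. This is Tang's observation [1]. These calls use $O\big(\sum_{i\ge1}p(S/p)b^{-2i}\big)=O(S)$ cells.

**Cache bound:** In the serial execution, a call and its descendants touch $O(v^2)$ cells, because the stack is reused. A call with $v^2\le\epsilon M$ thus costs $O(1+v^2/B)$ misses. Larger calls satisfy $Q_1(v)\le rQ_1(v/b)+O(v^2/B)$. This recurrence gives the stated bound.

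For the last assertion, use the parameters $p=n^2$ and $S=2n^2$. Then $\ell$ is the last depth, so the space bound holds in every state. ∎

### D. Discussions

Theorems 5 and 7 give the first four rows of Fig. 1. They also show that an efficient program with $O(\log n)$ time needs $\Omega(p^{1-2/\alpha}n^2)$ space when $p\le n^{\alpha-\epsilon}$. For $\alpha=3$, this is the space bound of SAR.

The programs of Theorem 7 have $D=O(T_\infty\log n)$. When forks are charged, Theorem 5 is therefore tight up to a factor $O(\log n)$.

The cache hypothesis is necessary on a semiring, as the inner-product example in Section I shows. With it, no race-free work-optimal program is strongly in-place in the sense of Gu, Obeya and Shun [13]. That would require polylogarithmic time and $S_p=O(n^2+p\log n)$, contradicting Theorem 5 at $p=n^2$.

A depth-first scheduler [14] can use much less space than work stealing. Theorem 6 gives its cost: any schedule of an efficient program with linear speedup and $O(n^2)$ space has $N+1=\Omega(p^{\alpha/2})$.

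## V. The Tradeoff for Strassen's Algorithm

Let $n=2^\nu$, and carry Strassen's recursion [15] down to scalars. The *level-$j$ entries* are the entries of the results of the calls of dimension $2^j$. Level 0 consists of the $7^\nu=n^\alpha$ scalar products. The *output circuit* computes each level from the previous one by
$$\begin{aligned}C_{00}&=P_1+P_4-P_5+P_7,&C_{01}&=P_3+P_5,\\C_{10}&=P_2+P_4,&C_{11}&=P_1-P_2+P_3+P_6,\end{aligned}$$
with any fixed order of additions in each formula.

A *gadget* consists of the seven inputs and eight additions of these formulas at one position in one call. There are $7^{\nu-j}4^{j-1}$ gadgets producing level $j$. Each vertex of the circuit lies in at most two gadgets.

In a *Strassen program*, some instructions are labelled by a vertex of this circuit, and the outputs are labelled by the level-$\nu$ entries. An instruction labelled by an addition vertex either copies an instruction with the same label, or combines instructions labelled by that vertex's two predecessors. Many instructions may share a label, so recomputation is allowed. We assume nothing about how the scalar products and their operands are computed.

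We use the following theorem of Ahlswede and Gács [16]. Let $(U,V)$ be a pair of finite random variables whose bipartite support graph is connected. There is $s\in(1,2)$ such that, for any number $j$ of independent copies and any real function $\phi$,
$$\big\|\mathbb E[\phi(U^j)\mid V^j]\big\|_2\le\|\phi(U^j)\|_s. \tag{5}$$

*Proof of Lemma 4 for $\alpha=\log_27$.* Let $(U,V)$ have the following joint weights, divided by 56.

| $V\backslash U$ | $P_1$ | $P_2$ | $P_3$ | $P_4$ | $P_5$ | $P_6$ | $P_7$ |
|---|---|---|---|---|---|---|---|
| $C_{00}$ | 4 | 0 | 0 | 1 | 1 | 0 | 8 |
| $C_{01}$ | 0 | 0 | 7 | 0 | 7 | 0 | 0 |
| $C_{10}$ | 0 | 7 | 0 | 7 | 0 | 0 | 0 |
| $C_{11}$ | 4 | 1 | 1 | 0 | 0 | 8 | 0 |

Both marginals are uniform and the support is connected. A weight is positive exactly when the product occurs in the formula.

Put $\gamma=2/s-1>0$, $w=2M^{\alpha/2}$ and $E=\sum_ie(Z_i)$. Let $j$ be the least integer with $7^j\ge(4\kappa)^{1/\gamma}w$. For small enough $c_0$, we have $1\le j\le\nu$.

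For each level-$j$ entry, fix a useful instruction with that label, and choose one of these instructions uniformly. From it, take two independent backward walks along data dependencies. In each gadget, a walk goes from its current output $V$ to an input drawn from the conditional distribution of $U$, passing through copies as needed. It stops at an instruction labelled by a scalar product. Since the marginals are uniform, each walk visits a uniformly distributed entry at each level.

At most $n^\alpha/8$ products label useful instructions outside $\bigcup Z_i$. So each walk ends outside this union with probability at most $1/8$.

For a call $a$ of dimension $2^j$, let $\mu_{ia}\le w/7^j$ be the fraction of its products that label instructions of $Z_i$. Given that the walks start in $a$, they both end in $Z_i$ with probability at most $\mu_{ia}^{1+\gamma}$. This is the square of (5), applied to an indicator function. The probability that they end in the same set is therefore at most
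$$7^{j-\nu}\sum_{i,a}\mu_{ia}^{1+\gamma}\le\Big(\frac w{7^j}\Big)^\gamma\frac{T_1}{7^\nu}\le\frac14.$$

With probability at least $1/2$, the walks thus end in two different sets. One of these sets does not contain the common starting instruction, so the corresponding walk contains an export of that set.

On the other hand, a given instruction lies on a given walk with probability at most $2/(7^{\nu-j}4^{j-1})$. Indeed, its label lies in at most two gadgets, and every level up to $j$ has at least $7^{\nu-j}4^{j-1}$ gadgets. A union bound gives
$$\frac12\le\frac{4E}{7^{\nu-j}4^{j-1}}.$$
Hence $E\ge n^\alpha(4/7)^j/32=\Omega(n^\alpha/M^{\alpha/2-1})$. ∎

This completes Theorems 5 and 6 for Strassen programs. With $O(n^2)$ space and $p\le n^{2-\epsilon}$, the optimal time is $\Theta(p^{(\log_27)/2-1}\log n)$, and it is attained without asymptotic loss in work or cache misses.

## VI. The Tradeoff for Arbitrary Fast MM Algorithms

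Fix any field, and let $\omega<3$ be its exponent of MM. An *arithmetic program* uses $+,-,\times$, copies and field constants. Its outputs equal the entries of $XY$ as polynomials, and its intermediate values are unrestricted.

We use standard tensor notation [17]. The tensor $\langle a,b,c\rangle$ is the product of an $a\times b$ matrix and a $b\times c$ matrix, and $\le$ denotes restriction. Tensor rank $R$ is monotone under restriction, subadditive and submultiplicative. It satisfies $m^\omega\le R(\langle m,m,m\rangle)\le m^{\omega+o(1)}$. Every arithmetic program has $T_1\ge R(\langle n,n,n\rangle)/2\ge n^\omega/2$.

Our approach is to show that a program whose pieces export few values can be turned into a faster program. This cannot happen if its work is already optimal.

### A. From exports to tensors

**Lemma 8.** *Suppose an arithmetic program is partitioned into $k$ parts of footprint at most $f$, with $E$ exports in total. For every integer $e\ge1$, the tensor $\langle n,n,n\rangle$ is a restriction of a direct sum of at most $k+E/e$ tensors of format $f\times f\times e$.*

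*Proof.* For a polynomial $g$, let $g^0,g^X,g^Y,g^{XY}$ be its components of bidegree $(0,0),(1,0),(0,1),(1,1)$ in $X$ and $Y$. Then $(gh)^X=g^0h^X+h^0g^X$, similarly for $Y$, and
$$(gh)^{XY}=g^0h^{XY}+h^0g^{XY}+g^Xh^Y+h^Xg^Y.$$

Within an interval, all $X$-components therefore lie in the span of the $X$-components of its imports, and likewise for $Y$. So for each part $Z$ there are spaces $U_Z,V_Z$ of dimension at most $f$ containing these components of all its operands.

By induction along the serial order, each $u\in Z$ satisfies
$$u^{XY}=\beta_u+\sum_v c_{uv}v^{XY},\qquad\beta_u\in U_Z\otimes V_Z,$$
where the $c_{uv}$ are scalars and $v$ ranges over earlier exports of other parts. A second induction shows that the $XY$-component of every export lies in the span of $\{\beta_u:u\text{ an export}\}$. In particular, this span contains the outputs.

Divide the exports of each part into groups of at most $e$. The forms $\beta_u$ of one group define a tensor of format $f\times f\times e$, after padding with zeros. There are $\sum_Z\lceil e(Z)/e\rceil\le k+E/e$ groups. ∎

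The next lemma is the classical symmetrization argument; see [18]–[20].

**Lemma 9.** *If $\langle n,n,n\rangle$ is a restriction of a direct sum of $k$ tensors of format $f\times f\times e$, then $n^\omega\le k(ef)^{\omega/3}$.*

*Proof.* Each summand multiplies an $e\times f$ matrix of linear forms in $X$ by a vector of $f$ linear forms in $Y$. It is therefore a restriction of $\langle e,f,1\rangle$.

Take the tensor product of the three cyclic rotations of the resulting restriction. It shows that $\langle n^3,n^3,n^3\rangle$ is a restriction of $k^3$ copies of $\langle ef,ef,ef\rangle$. Taking ranks of $t$-th powers gives $n^{3t\omega}\le k^{3t}(ef)^{t(\omega+o(1))}$. Let $t\to\infty$. ∎

### B. Work-optimal programs

The ratio $\lambda=T_1/(pT_\infty)$ is the *parallel slackness*. Work stealing needs it to be large in order to balance load cheaply. In a work-optimal program, slackness costs space on each processor.

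**Theorem 10.** *For every arithmetic program and every $p$ with $\lambda=T_1/(pT_\infty)\ge1$,*
$$\Big\lceil\frac{S_p}p\Big\rceil\ge\frac18\Big(\frac{n^\omega}{16T_1}\Big)^{3/\omega}\lambda^{3/\omega-1}.$$

*Proof.* Cut the serial order into at most $pT_\infty$ intervals of length at most $\lceil\lambda\rceil$. Lemma 2 with $h=1$ gives at most $7pT_\infty$ parts, with at most $9S_pT_\infty$ exports in total. Each has footprint at most $4\lceil\lambda\rceil\le8\lambda$.

With $e=\lceil S_p/p\rceil$, Lemma 8 gives at most $16pT_\infty=16T_1/\lambda$ summands. By Lemma 9,
$$n^\omega\le(16T_1/\lambda)(8\lambda e)^{\omega/3}.$$
Solving for $e$ proves the theorem. ∎

**Theorem 11.** *Consider families of race-free arithmetic programs with $T_1\le n^{\omega+o(1)}$.*

1. *If $S_p\le n^{2+o(1)}$ for $p=n^2$, then $T_\infty\ge n^{\omega-2-o(1)}$.*
2. *Some such family has $T_\infty\le D\le n^{\omega-2+o(1)}$ and uses $n^{2+o(1)}$ space on any number of processors.*
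3. *If $D\le n^{\omega-2-\eta}$ for a constant $\eta>0$, then RWS on $n^2$ processors uses average space at least $n^{2+\eta(3-\omega)/(2\omega)-o(1)}$, with probability at least $1-1/n$.*

*In particular, work $n^{\omega+o(1)}$, time $n^{o(1)}$, and space $(n^2+p)n^{o(1)}$ for all $p$ are simultaneously achievable if and only if $\omega=2$.*

*Proof.* (1) Since $3/\omega-1>0$, Theorem 10 gives $\lambda\le n^{o(1)}$. Hence $T_\infty=T_1/(n^2\lambda)\ge n^{\omega-2-o(1)}$.

(2) For each $\epsilon>0$ there is a scheme with $2<\alpha\le\omega+\epsilon$. Apply the last assertion of Theorem 7, and let $\epsilon$ tend to zero sufficiently slowly with $n$.

(3) By the RWS bounds in Section II, with the stated probability there are $N=O(n^{\omega-\eta})$ split nodes and $T_p=O(T_1/n^2)$. Apply Lemma 3 with $w=\lfloor n^{\eta/2}\rfloor$. Including the exceptional intervals, the number of exports is at most
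$$\Lambda/w+(2N+2)w=\Lambda/w+O(T_1/w).$$
With $e=\lceil\Lambda/T_1\rceil$ and $f=2w$, Lemma 8 gives $O(T_1/w)$ summands. Lemma 9 then gives $e\ge w^{3/\omega-1}n^{-o(1)}$. The average space is at least $\Lambda/T_p=\Omega(n^2(e-1))$, as claimed. ∎

### C. Cache-optimal programs

Theorem 10 is strongest when $p$ is near $n^2$. Cache-optimality gives a further bound, valid for every $p$.

Let $Q^*(n,M)$ be the least $Q(M)$ of any arithmetic program. For $0<\mu\le2$, put
$$q(\mu)=\liminf_{n\to\infty}\log_nQ^*(n,\lfloor n^\mu\rfloor)\ge2.$$
The next theorem has the form of Theorem 5, with this unknown optimum in place of $n^\alpha/M^{\alpha/2-1}$. It improves on $S_p\ge n^2$ only where $q(\mu)>2$.

**Theorem 12.** *Fix $0<\mu\le2$ and $0<\epsilon\le\mu/4$. For large $n$, every arithmetic program with $Q(\lfloor n^\mu\rfloor)\le n^{q(\mu)+\epsilon}$ satisfies, for all $p$,*
$$S_p>\min\{\,p\,n^{\mu-4\epsilon},\ n^{q(\mu)-3\epsilon}/T_\infty\}.$$

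*Proof.* Write $q=q(\mu)$, and suppose the inequality fails. Apply Lemma 2 with $h=1$ to the intervals in (3). We obtain $O(n^{q+\epsilon-\mu})$ parts of footprint $f=O(n^\mu)$, with $O(n^{q-3\epsilon})$ exports in total. Lemma 8 with $e=\lceil n^{\mu-4\epsilon}\rceil$ gives $k=O(n^{q+\epsilon-\mu})$ summands.

Multiply the three cyclic rotations of this restriction. With $m=n^3$ and $d=f^2e$, the tensor $\langle m,m,m\rangle$ is a restriction of a direct sum of $k^3$ tensors of format $d\times d\times d$. For large $n$,
$$d=O(n^{3\mu-4\epsilon})<m^\mu,\qquad k^3d=O(n^{3q-\epsilon})<m^q.$$

Fix this $n$, and use the $t$-th tensor power to multiply matrices of dimension $m^t$. The three linear maps of the restriction are $t$-th Kronecker powers of fixed matrices, whose dimensions are at most $k^3d$. Applying them one factor at a time costs $O(t(k^3d)^t)$ instructions, and so that many misses.

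For large $t$, the $2d^t$ inputs of a summand fit in a cache of size $\lfloor m^{t\mu}\rfloor$, together with constant scratch space. Computing its outputs one at a time then costs $O(d^t)$ misses. There are $k^{3t}$ summands, so the total is $O(t(k^3d)^t)$ misses. Thus $q\le\log_m(k^3d)<q$, a contradiction. ∎

## VII. Conclusion and Related Works

**Concluding Remarks:** Efficient MM programs must pass many intermediate values between their pieces. In a race-free fork-join program with a short critical path, many of these values can be live at once, and under work stealing they are. This accounts for the powers of $p$ in the semiring bounds of [1] and gives the correct powers for Strassen's circuit. For unrestricted arithmetic programs, it makes simultaneous optimality equivalent to $\omega=2$.

For those programs we have determined the time exponent at $p=n^2$, but not the whole curve for smaller $p$. Our Strassen bound is specific to his output circuit, whereas Theorem 7 applies to every scheme.

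**Related Works:** Tang [1] asked whether sublinear time is compatible with optimal space and cache bounds, and gave the upper bounds from which we started. Blelloch and Gu [21] give race-free, low-span, cache-oblivious algorithms and discuss their extra space. Our algorithm refines the mixtures of serial and parallel levels used by McColl and Tiskin [11] and Ballard et al. [12]. Our main contribution is the lower bounds.

The closest earlier lower bounds impose a memory limit directly. Ahmad et al. [5] bound span by work divided by total space. Irony, Toledo and Tiskin [8] trade local memory against communication. Pietracaprina et al. [22] prove that conventional MM in MapReduce needs $\Omega(n^3/(S\sqrt m))$ rounds with total memory $S$ and local memory $m$. At $m=S/p$, this is the polynomial term of (1). A fork-join program has neither rounds nor a limit on what one task may read, and Lemmas 2 and 3 take the place of those assumptions.

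Carson et al. [9] showed that cache-oblivious classical MM and Strassen's algorithm cannot avoid writes. The semiring case of Lemma 4 is a form of their argument. Communication bounds for Strassen's circuit were proved by expansion [23], by path routing [24], and with recomputation [25]. Section V is in the spirit of path routing, but counts only outgoing values and allows a constant fraction of the products to be omitted.

Symmetrizing a sum of rectangular products to obtain a faster algorithm goes back to Schönhage [18] and Romani [19], and was recently used by Kauers, Moosbauer and Wood [20]. We use it to bound space. On the scheduling side, Narlikar [26] trades space against steals from above, and Kaler et al. [27] compute the worst-case $p$-processor space of a given program.
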